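\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\0}{\bm{0}}
\newcommand{\p}{\bm{\phi}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\dom}{\operatorname{dom}}

\title{A two-unit proof of the homogeneity theorem for path-based\\ DEA models with proportional directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halick\'a, Trnovsk\'a, and \v{C}ern\'y introduced a general scheme of path-based efficiency models under variable returns to scale. They showed that, for positive data and proportional directions, a model in the scheme is homogeneous exactly when its two path functions are powers. We prove this theorem in a few lines by evaluating two units in one explicit technology. No auxiliary theorem, continuity argument, or variation of the technology is needed. In the same setting, the idea also shows that homogeneity over any single data set forces the power form.

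We also give a short proof of the existence theorem on which the scheme rests. That theorem fails in one exceptional case, which we describe exactly and which does not affect the standard models.
\end{abstract}

\section{Introduction}

In Data Envelopment Analysis (DEA), a unit is assessed against a technology set built from observed inputs and outputs. A \emph{path-based} model, in the terminology of \citet{rs18}, improves the unit along a prescribed curve and reports the parameter at which the curve leaves the technology. The radial models of \citet{bcc84}, the hyperbolic model of \citet{fgl85}, and the directional models of \citet{ccf96} are of this kind. \citet{htc24}, hereafter HTC, placed them in one scheme, in which a model is specified by a direction and two scalar functions $\psi^x$ and $\psi^y$.

HTC prove a number of results about the scheme without naming one as the main theorem. We take this to be their characterisation of homogeneity (Theorem~13): over positive data, a model with proportional directions is homogeneous if and only if $\psi^x$ and $\psi^y$ are powers. Our aim is a simpler proof of this result at full strength. We also treat the other natural candidate, their Theorem~1, which asserts that the efficiency score exists.\footnote{Theorem numbers refer to the accepted version of arXiv:2210.03687.}

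That powers give a homogeneous score follows from a change of variable. This is known from \citet{fgl85} and \citet{cz05} for the hyperbolic measure and from \citet{cc99} for the generalised distance function. HTC use the same substitution, and so do we. The substance of the theorem is the converse, for which the only earlier proof we know is that of HTC. Among later works, \citet{htc25} study indication, strict monotonicity, and efficiency of projections, while \citet{ffk25} ask which functions have both the homogeneity and the translation property.

To prove the converse, HTC rescale a strongly efficient unit and follow the curve traced by the projections of its rescalings. Their Theorems~1 and~2 place this curve on the boundary of \emph{every} technology in which the unit is strongly efficient, and they conclude that the curve is a point. A complete version of this argument needs a family of technologies that excludes all other points, and a check that the rescaled units have scores. Both are left to the reader.

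We test two \emph{weakly} efficient units instead, one with slack in its outputs and one with slack in its inputs. The first isolates $\psi^x$ and the second isolates $\psi^y$. When the technology is a translated orthant, each score involved is the maximum of two explicit numbers, and the converse follows by comparing them.

Section~\ref{S2} fixes notation. Section~\ref{S3} recalls the scheme and settles when the score exists. Section~\ref{S4} proves the homogeneity theorem, using only the definitions from the earlier sections. Section~\ref{S5} strengthens it to a single arbitrary set of positive data, and Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}

Vector inequalities are componentwise, and $\e$ is a vector of ones of the appropriate length. The observed units $(\x_j,\y_j)\in\R^m\times\R^s$, $j=1,\dots,n$, form the columns of the input matrix $\bm X$ and the output matrix $\bm Y$. They generate the variable returns to scale technology
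\[
\T=\{(\x,\y)\in\R^m\times\R^s : \bm X\la\le\x,\ \bm Y\la\ge\y \text{ for some }\la\ge\0\text{ with }\e^T\la=1\}.
\]
Let $\x^{\min}$ and $\y^{\max}$ be the componentwise minimum of the observed inputs and maximum of the observed outputs. A point $(\x,\y)$ \emph{dominates} $(\x',\y')$ if $\x\le\x'$ and $\y\ge\y'$. It does so \emph{strictly} if all these inequalities are strict. Since $\T$ is the sum of a polytope and a closed orthant, it has the following properties.
\begin{enumerate}[(T1)]
\item $\T$ is closed, so it contains its boundary $\partial\T$.
\item A point dominated by an element of $\T$ lies in $\T$. Hence a strictly dominated point lies in the interior of $\T$.
\item Every $(\x,\y)\in\T$ satisfies $\x\ge\x^{\min}$ and $\y\le\y^{\max}$.
\end{enumerate}

\section{The general scheme}\label{S3}

Given a unit $(\x_o,\y_o)$ and a non-zero direction $(\g_o^x,\g_o^y)\ge\0$, the general scheme (GS) of HTC uses the path
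\[
\p_o(\theta)=\bigl(\x_o+(\psi^x(\theta)-1)\g_o^x,\ \ \y_o+(\psi^y(\theta)-1)\g_o^y\bigr).
\]
Their assumptions, which are in force throughout, are as follows.
\begin{enumerate}[({A}1)]
\item The domains of $\psi^x$ and $\psi^y$ are $(a^x,\infty)$ and $(a^y,\infty)$, where $a^x,a^y\in\{-\infty,0\}$.
\item Both functions are smooth, $\psi^x$ is concave and strictly increasing, and $\psi^y$ is convex and strictly decreasing.
\item $\psi^x(1)=\psi^y(1)=1$.
\item The images of $\psi^x$ and $\psi^y$ are $(b^x,\infty)$ and $(b^y,\infty)$, where $b^x,b^y\in\{-\infty,0\}$. If $\g_o^y=\0$, then $b^x=-\infty$.
\end{enumerate}
When $\g_o^x$ or $\g_o^y$ vanishes, the corresponding function drops out of the path, and $a^x$ or $a^y$ is set to $-\infty$ by convention. The path is thus defined on $\D=(a,\infty)$ with $a=\max\{a^x,a^y\}$. The \emph{feasible set} and the \emph{efficiency score} are
\[
F_o=\{\theta\in\D:\p_o(\theta)\in\T\},\qquad \theta_o^*=\min F_o .
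\]
The score is \emph{well defined} if the minimum exists, and $\p_o(\theta_o^*)$ is then called the \emph{projection}.

\subsection{Existence of the score}

The next statement is Theorem~1 of HTC, except that they assert part (d) without restriction. It is necessary to set aside the case
\begin{equation}\label{E}
a^x=b^x=0,\qquad a^y=-\infty,\qquad \bm z_o:=\bigl(\x_o-\g_o^x,\ \y_o+(\psi^y(0)-1)\g_o^y\bigr)\in\T, \tag{E}
\end{equation}
in which the path ends before it can leave the technology.

\begin{theorem}\label{exist}
For arbitrary real data and $(\x_o,\y_o)\in\T$, the following statements hold.
\begin{enumerate}[(a)]
\item If $\theta_1<\theta_2$ in $\D$, then $\p_o(\theta_1)$ dominates $\p_o(\theta_2)$ and differs from it.
\item $\p_o(1)=(\x_o,\y_o)$.
\item Some input component of $\p_o$ tends to $-\infty$ as $\theta\downarrow a^x$, or some output component tends to $+\infty$ as $\theta\downarrow a^y$. Here each component is taken on its own domain.
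\item Unless \eqref{E} holds, the score is well defined, $\theta_o^*\le1$, and $\p_o(\theta_o^*)\in\partial\T$. If \eqref{E} holds, then $F_o=(0,\infty)$ has no minimum.
\end{enumerate}
\end{theorem}

\begin{proof}
As the direction is non-negative and non-zero, (a) follows from (A2), (b) from (A3), and (c) from (A2) and (A4).

For (d), let $t=\inf F_o\le1$. If $t>a$, then $\p_o(t)$ is a limit both of points in $\T$ and of points outside $\T$. Thus $\p_o(t)\in\partial\T\subset\T$ and $t=\min F_o$.

If $t=a$, then (a) and (T3) show that the path stays bounded as $\theta\downarrow a$. By (A4) this excludes $\g_o^y=\0$, and then it excludes $a=a^y$. Hence $a^x=0$ and $a^y=-\infty$. In particular $\g_o^x\ne\0$, so boundedness gives $b^x=0$. The path therefore tends to $\bm z_o$, and (T1) yields \eqref{E}. Conversely, under \eqref{E} the point $\bm z_o\in\T$ dominates the whole path, so $F_o=(0,\infty)$ by (T2).
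\end{proof}

The treatment of $t>a$ is the usual closedness argument for scalarising functionals along straight lines (see, e.g., \citealp{w16}), and we claim no novelty for it.

\begin{remark}
The exception does occur. Take the two units $(1,5)$ and $(5,1)$, which HTC use in their discussion of boundedness, so that $\T=\{x\ge1,\ y\le5\}$. Choose the direction $(1,1)$, with $\psi^x(\theta)=\sqrt\theta$ on $(0,\infty)$ and $\psi^y(\theta)=2-\theta$ on $\R$. Then (A1)--(A4) hold, but the path of $(5,1)$ is $(4+\sqrt\theta,\,2-\theta)$, which lies in the interior of $\T$ for all $\theta\in\D=(0,\infty)$. The divergence in part (c), on which the original proof relies, takes place outside $\D$.

The standard radial, hyperbolic, and directional models have $a^x=-\infty$, so \eqref{E} cannot hold for them. Nor can it hold when the data are positive and $\g_o^x=\x_o$, because $\bm z_o$ then has zero inputs.
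\end{remark}

\section{Homogeneity of the general model}\label{S4}

From now on the data are positive, and $\T_+$ denotes the non-negative part of $\T$. The \emph{proportional directions}, labelled (G1) by HTC, assign to each unit $(\x,\y)$ the direction $(\x,\y)$. The feasible set and the score become
\[
F(\x,\y)=\{\theta\in\D:(\psi^x(\theta)\x,\ \psi^y(\theta)\y)\in\T\},\qquad \theta^*(\x,\y)=\min F(\x,\y).
\]

\begin{definition}[HTC]
Let $\alpha,\beta\in\R$. The score is homogeneous of degree $(\alpha,\beta,1)$ over $\T$ if
\begin{equation}\label{hom}
\theta^*(\mu^\alpha\x,\mu^\beta\y)=\mu\,\theta^*(\x,\y)
\end{equation}
for all $(\x,\y)\in\T_+$ and all $\mu>0$ for which the left-hand side is well defined. The model is homogeneous of that degree if this holds over every $\T$ generated by positive data.
\end{definition}

\begin{theorem}[HTC, Theorem 13]\label{main}
The GS model with proportional directions is homogeneous of degree $(\alpha,\beta,1)$ if and only if
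\begin{equation}\label{pow}
\psi^x(\theta)=\theta^{-\alpha}\quad\text{and}\quad\psi^y(\theta)=\theta^{-\beta}\quad\text{for all }\theta>0,\qquad\text{with }\alpha\in[-1,0),\ \beta>0.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{pow}. No $\theta\le0$ is feasible, since inputs in $\T$ are positive. For $\theta>0$, the path of $(\mu^\alpha\x,\mu^\beta\y)$ at $\mu\theta$ equals the path of $(\x,\y)$ at $\theta$. Hence $F(\mu^\alpha\x,\mu^\beta\y)=\mu F(\x,\y)$, which gives \eqref{hom}.

Conversely, assume that the model is homogeneous. The observations $(\e,\e)$, $(\e,\e/2)$, and $(2\e,\e)$ generate $\T=\{\x\ge\e,\ \y\le\e\}$. Let $u$ and $v$ be the inverses of $\psi^x$ and $\psi^y$. Both are defined on $(0,\infty)$ by (A4), with $u$ strictly increasing and $v$ strictly decreasing. For $p,q>0$, a parameter $\theta$ is feasible for $(\e/p,\e/q)$ exactly when $\psi^x(\theta)\ge p$ and $\psi^y(\theta)\le q$. So the score of this unit is well defined, and
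\begin{equation}\label{max}
\theta^*(\e/p,\e/q)=\max\{u(p),v(q)\}.
\end{equation}
In particular, $(\e,\e/2)$ and $(2\e,\e)$ have score $1$. Fix $\mu>0$ and put $p=\mu^{-\alpha}$, $q=\mu^{-\beta}$. For these two units, \eqref{hom} reads
\[
\max\{u(p),v(2q)\}=\mu=\max\{u(p/2),v(q)\}.
\]
Since $v(2q)<v(q)\le\mu$, the first equality gives $u(p)=\mu$. Since $u(p/2)<u(p)=\mu$, the second gives $v(q)=\mu$. Thus $\psi^x(\mu)=\mu^{-\alpha}$ and $\psi^y(\mu)=\mu^{-\beta}$. Finally, (A2) restricts the exponents to $\alpha\in[-1,0)$ and $\beta>0$.
\end{proof}

\begin{remark}
HTC include $\dom(\psi^x)=\dom(\psi^y)=(0,\infty)$ in their statement. For $\psi^y$ this follows from \eqref{pow}, since $\theta^{-\beta}$ is unbounded near zero. For $\psi^x$ with $\alpha>-1$ it follows because the derivative of $\theta^{-\alpha}$ is unbounded near zero. When $\alpha=-1$, the function $\psi^x$ may also be defined for $\theta\le0$. Such parameters are never feasible, so the choice of domain is then only a convention.
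\end{remark}

\begin{remark}
For the oriented models (HTC, Theorem~14), one unit is enough. In the technology above, the directions $(\x,\0)$ give $\theta^*(\e/p,\e)=u(p)$. Homogeneity of degree $(\alpha,0,1)$ at $(\e,\e)$ therefore says that $\psi^x(\mu)=\mu^{-\alpha}$. Likewise, the directions $(\0,\y)$ give $\theta^*(\e,\e/q)=v(q)$, and degree $(0,\beta,1)$ forces $\psi^y(\mu)=\mu^{-\beta}$. The converses follow from the same substitution as before.
\end{remark}

\section{Extension to a fixed technology}\label{S5}

Theorem~\ref{main} assumes homogeneity over all positive data sets, and the original proof depends on the freedom to vary them. An analyst, however, works with one data set, over which a model that is not of power form might conceivably be homogeneous. The next theorem rules this out.

\begin{theorem}\label{single}
Let $\T$ be any one variable returns to scale technology generated by finitely many positive observations. The GS score with proportional directions is homogeneous of degree $(\alpha,\beta,1)$ over $\T$ if and only if \eqref{pow} holds.
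\end{theorem}

The reason is that every such $\T$ has a face on which the first input is minimal and a face on which the first output is maximal. One test unit can be placed on each. The proof is in Appendix~\ref{A}.

\begin{remark}
The proportional directional model has $\psi^y(\theta)=2-\theta$. By Theorem~\ref{single}, there is no positive data set over which its score is homogeneous of any degree $(\alpha,\beta,1)$ under variable returns to scale.
\end{remark}

\section{Conclusions}\label{S6}

For positive data and proportional directions, the characterisation of homogeneous path-based models reduces to formula \eqref{max} applied to two units. These units have score one although they are not strongly efficient. HTC record this phenomenon in their Theorem~3 as a failure of the indication property. Here it is what allows the two path functions to be identified separately, and it does so in every fixed technology of the kind considered. For arbitrary data and admissible directions, a unit in the technology has a well-defined score exactly when \eqref{E} fails.

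\appendix
\section{Proof of Theorem \ref{single}}\label{A}

\begin{proof}
Sufficiency is contained in Theorem~\ref{main}. For necessity, we first check that every $(\x,\y)>\0$, whether in $\T$ or not, has a score and a projection in $\partial\T$. As $\theta\to\infty$, we have $\psi^x(\theta)\to\infty$ and $\psi^y(\theta)\to b^y\le0$. The path is then eventually dominated by $(\x_1,\y_1)$, so $F(\x,\y)\neq\emptyset$. As $\theta\downarrow a$, either $\psi^x(\theta)\to b^x\le0$ or $\psi^y(\theta)\to\infty$. Since $\x^{\min}>\0$, property (T3) excludes all $\theta$ near $a$. Thus $\inf F(\x,\y)>a$, and as in the proof of Theorem~\ref{exist} the infimum is attained at a point of $\partial\T$.

Choose observations $j$ and $k$ with $x_{1j}=x_1^{\min}$ and $y_{1k}=y_1^{\max}$. The units $(\x_j,\y_j/2)$ and $(2\x_k,\y_k)$ lie in $\T$ by (T2). By (T3), no $\theta<1$ is feasible for either, so both have score~$1$.

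Fix $\mu>0$ and put $A=\mu^\alpha\psi^x(\mu)$ and $B=\mu^\beta\psi^y(\mu)$. By \eqref{hom}, the two rescaled units have score $\mu$, so their projections are
\[
P=(A\x_j,\ B\y_j/2)\in\partial\T,\qquad Q=(2A\x_k,\ B\y_k)\in\partial\T.
\]
Property (T3) gives $A\ge1$ when applied to $P$, and $B\le1$ when applied to $Q$. If $A>1$, then $(\x_j,\y_j)$ strictly dominates $P$. If $B<1$, then $(\x_k,\y_k)$ strictly dominates $Q$. By (T2), neither is possible for a boundary point. Hence $A=B=1$ for every $\mu>0$, which together with (A2) is \eqref{pow}.
\end{proof}

\end{document}
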